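# One Negative Correlation Can Make a Functional Pattern Doubly Exponentially Fragile

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional pattern of an oscillator network records the pairwise correlations of its phases. Menara, Baggio, Bassett and Pasqualetti showed that coupling weights that make a desired pattern an equilibrium of the Kuramoto model can be found by convex optimization. Here we study how far this theory extends to stable patterns when the graph and the natural frequencies are fixed.

We construct planar networks of $n$ identical oscillators, with maximum degree three and target phases that are multiples of $\pi/3$, in which exactly one edge is negatively correlated. Positive weights can make the target linearly stable. Yet every choice of stabilizing weights, of either sign, spans a ratio $2^{2^{\Omega(n)}}$ and lets a perturbation of size $2^{-2^{\Omega(n)}}$ escape. For identical oscillators, such phases and nonnegative weights, this order is the worst possible with any fixed number of negatively correlated edges. With no such edge, all bounds are polynomial.

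We also show that nonnegative stabilizing weights, when they exist, can be supported on fewer than $(k+2)n$ edges, where $k$ counts the negatively correlated edges. For $3\le k\le n/126$, heterogeneous oscillators can need $\Omega(kn)$ edges. Finally, for identical oscillators and multiples of $\pi/3$, deciding whether such weights exist is polynomial-time equivalent to semidefinite feasibility.

## Introduction

Phase relations between coupled oscillators set the power flows in an electrical grid and describe the coordination of brain regions [1, 2]. A prescribed set of phase relations is useful only if the network returns to it after a disturbance. In this work, we ask what this requirement can cost.

We consider a simple undirected graph $\mathcal G=(\mathcal O,\mathcal E)$ of $n$ oscillators with dynamics

$$\dot\theta_i=\omega_i+\sum_{j}A_{ij}\sin(\theta_j-\theta_i).\tag{1}$$

The graph and the zero-mean vector $\omega$ are given, and $\omega=0$ describes identical oscillators. The designer chooses the vector $\delta\in\mathbb R^{\mathcal E}$ of edge weights $A_{ij}=A_{ji}$. A target configuration $\theta^*$ has the *functional pattern* $\rho_{ij}=\cos(\theta^*_j-\theta^*_i)$. We call an edge *negative* if $\rho_{ij}<0$. This term always refers to the correlation, not to the weight.

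Menara et al. [1] proved that feasibility with nonnegative weights depends on the target only through the signs of the sines of its phase differences. For stability, they gave an obstruction based on structural balance, analyzed lines and cycles, and proposed a heuristic that minimizes the weights of the negative edges. They left open a general stability condition, the size of basins of attraction, and design under sparsity constraints. We prove lower bounds on all three questions, each with a matching upper bound. Our main result is that a single negative edge moves the best attainable basin radius, in the worst case, from inverse polynomial to doubly exponentially small.

Apart from Ref. [1], the closest work on design concerns phase-cohesive states [3] and twisted states of circulant networks [4, 5], where stability reduces to linear inequalities. For fixed weights, negative edges can be analyzed through effective resistances [6, 7], detecting a nonsynchronous stable state is NP-hard [8], and basins have been studied on rings [9, 10]. In contrast, our bound on the basin holds for all weights at once. Doubly exponential solutions are known in general semidefinite programs through Khachiyan's example and its extensions [11, 12]. We borrow the mechanism of repeated squaring from that work, and the idea of a hierarchy of marginal stresses from rigidity theory [13]. What is new, to our knowledge, is that Kuramoto dynamics with six phase values and one negative edge can force this behavior, and that it then limits the nonlinear basin.

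## Analytical results

### Stabilizing weights and their robustness

Orient every edge $e=(i,j)$ so that $x_e=\theta_j^*-\theta_i^*$ lies in $[0,\pi]$ modulo $2\pi$. Let $b_e$ be its incidence vector, with entries $-1$ at $i$ and $1$ at $j$. The target is an equilibrium if and only if

$$\sum_e\delta_e\sin(x_e)\,b_e=\omega.\tag{2}$$

The Jacobian at the target is $-\mathcal L(\delta)$, where

$$\mathcal L(\delta)=\sum_e\delta_e\cos(x_e)\,b_eb_e^{\mathsf T}.$$

Let $\lambda(\delta)$ be the smallest eigenvalue of $\mathcal L(\delta)$ on $\mathbf 1^\perp$. We call $\delta$ *stabilizing* if (2) holds and $\lambda(\delta)>0$. Besides the rate $\lambda(\delta)$, we measure a design by two scale-free quantities.

- The *range* of $\delta$ is the ratio between the largest and the smallest magnitude of its nonzero entries.
- The *basin radius* $r(\delta)$ is the supremum of the $r$ such that every trajectory with $\|\theta(0)-\theta^*\|_\infty<r$ converges on the torus to a rotation of $\theta^*$. We use it only for $\omega=0$.

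A target is *six-phase* if all its phases are multiples of $\pi/3$. This restriction ensures that no small parameter is hidden in the data.

### Functional patterns from signed flows

Our examples are assembled from rings, which also serve as building blocks in Ref. [14]. A *blueprint* is a loopless multigraph with three kinds of links: positive arcs, negative arcs, and undirected *ties*. Each node $u$ has a demand $p_u$. The demands sum to zero, and they vanish unless stated otherwise.

To obtain a network, replace node $u$ by a ring of $6\ell_u$ oscillators whose phases advance in steps of $\pi/3$ from $0$. Replace each link by an edge between the corresponding rings, with phase difference

$$\pi/3\ \text{ for a positive arc},\qquad 2\pi/3\ \text{ for a negative arc},\qquad 0\ \text{ for a tie}.$$

One oscillator of ring $u$ has natural frequency $\frac{\sqrt3}{2}p_u$, and the others have frequency zero. The target is six-phase, and its negative edges are exactly the negative arcs.

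If there are no parallel links, we may take $\ell_u=1$. Alternatively, we take $\ell_u$ equal to the degree of $u$ and give each link its own block of six consecutive oscillators. This *subcubic realization* has maximum degree three and twelve oscillators per link. It is planar when the blueprint is planar and the blocks follow the cyclic order of the links.

A *flow* assigns a real number $f_a$ to each arc so that inflow minus outflow equals $p_u$ at each node. A vector $v$ on the nodes is *admissible* if it is constant along ties. With $\sigma_a=\pm1$ denoting the sign of arc $a$, define

$$Q_f(v)=\sum_{a=(u,u')}\sigma_af_a(v_{u'}-v_u)^2 .$$

A flow is *stable* if $Q_f(v)>0$ for all nonconstant admissible $v$.

**Lemma 1.** *The arc weights of any solution of (2) form a flow, and this flow is stable if the solution is stabilizing. Conversely, every flow extends to a solution of (2) with positive weights on rings and ties. If the flow is stable, the extension can be chosen stabilizing.*

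We specify blueprints by words. Some nodes are called *terminals*, and a *copy* of a terminal is a new node tied to it. A *route* that spells a word of terminals is a directed path through successive copies of its letters. Distinct routes then share the variables $v$ while keeping their flows separate.

### Fragility caused by one negative correlation

**Theorem 1.** *Let $m\ge1$ and $\varepsilon=2^{-2^{m+1}}$. There is a planar network of $n=84m+396$ identical oscillators with maximum degree three, and a six-phase target with exactly one negative edge, that admits strictly positive stabilizing weights. Every stabilizing $\delta\in\mathbb R^{\mathcal E}$ satisfies:*

*(a) the range of $\delta$ exceeds $1/(4\varepsilon)$;*

*(b) $\lambda(\delta)\le\varepsilon\|\delta\|_\infty$;*

*(c) $r(\delta)\le\varepsilon$, with an escaping initial condition that does not depend on $\delta$.*

For instance, $m=6$ gives a stabilizable pattern of 900 oscillators whose basin radius is below $10^{-38}$ radians for every stabilizing design.

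The blueprint has terminals $s,t,a_0,\dots,a_m,c_1,\dots,c_6$, one negative arc from $t$ to $s$, and $m+2$ routes of positive arcs:

$$\begin{aligned}
P_0&:\ s\;a_0\;t\;c_1\;c_2\;c_3\;s\;c_4\;c_5\;c_6\;t,\\
P_j&:\ s\;a_j\;t\;a_{j-1}\;t\qquad(1\le j\le m),\\
P_{m+1}&:\ s\;s\;a_m\;t\;a_m\;t\;a_m\;t .
\end{aligned}$$

These routes start at the terminal $s$ itself and end at $t$ itself, so only their interior nodes are copies. A flow takes a constant value $w_j$ on $P_j$ and the value $\sum_jw_j$ on the negative arc.

For admissible $v$, put $d=v_t-v_s$ and $y_j=v_{a_j}-(v_s+v_t)/2$. Then $Q_f=\sum_jw_jg_j$, where $g_j$ is the sum of the squared increments along $P_j$, minus $d^2$. The segment $s\,a_j\,t$ contributes $d^2/2+2y_j^2$, and a round trip $t\,a_j\,t$ contributes $2(d/2-y_j)^2$. Hence

$$\begin{aligned}
g_0&=2y_0^2+z,\\
g_j&=2y_j^2-2dy_{j-1}+2y_{j-1}^2\qquad(1\le j\le m),\\
g_{m+1}&=6y_m^2-4dy_m+d^2/2 .
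\end{aligned}\tag{3}$$

Here $z$ is the sum of the squared deviations of the last eight increments of $P_0$ from their equally spaced values $\mp d/4$. It is a positive definite form in the six deviations of $v_{c_1},\dots,v_{c_6}$ from equal spacing.

Equation (3) shows the mechanism. Take $d=1$. The last route destabilizes the target when $y_m=1/4$. Route $P_j$ does not resist a displacement $y_j$ if $y_{j-1}=2y_j^2$. The displacement is therefore squared $m$ times before it reaches $P_0$, the only route that must resist it. The full proof is in Methods.

### Optimality of the doubly exponential bound

Consider the six-phase targets on networks of at most $n$ identical oscillators that have at most $k$ negative edges and admit nonnegative stabilizing weights. For each of them, take the supremum of $r(\delta)$ over such weights. Let $r_k(n)$ be the smallest of these suprema.

**Theorem 2.** *We have $r_0(n)\ge n^{-6}/6$. For every fixed $k\ge1$,*

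$$\log\log\frac1{r_k(n)}=\Theta(n).$$

*Moreover, every target in this class has nonnegative stabilizing weights for which the range, $\|\delta\|_\infty/\lambda(\delta)$ and $1/r(\delta)$ are all at most $2^{2^{O_k(n)}}$. For $k=0$, all three can be made polynomial in $n$.*

Thus each part of Theorem 1 is optimal up to the constant in the top exponent.

### Number of interconnections needed for stability

If (2) has a nonnegative solution, Carathéodory's theorem gives one with at most $n-1$ nonzero weights. Under the requirement of stability, each negative edge can add order $n$ interconnections, and no more.

**Theorem 3.** *(a) For any graph, frequencies and target with $k$ negative edges, if nonnegative stabilizing weights exist, then they can be chosen with fewer than $(k+2)n$ nonzero entries.*

*(b) Let $k\ge3$ and $n\ge126k$. There is a network of at most $n$ heterogeneous oscillators, and a six-phase target with at most $k$ negative edges, that admits positive stabilizing weights and for which every stabilizing vector has at least $kn/80$ nonzero entries.*

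In particular, a single stable pattern can require $\Omega(n^2)$ interconnections.

### Complexity of a general stability condition

Since $\mathcal L(\delta)$ is linear in $\delta$, a target for identical oscillators admits nonnegative stabilizing weights if and only if the system

$$\delta\ge0,\qquad\sum_e\delta_e\sin(x_e)b_e=0,\qquad\mathcal L(\delta)+\mathbf 1\mathbf 1^{\mathsf T}\succeq I\tag{4}$$

is feasible. One may hope to replace this test by a graph-theoretic condition, as Ref. [1] does in special cases. The next result limits that hope. *Semidefinite feasibility* asks whether a system of linear equations with integer coefficients has a positive semidefinite matrix as a solution.

**Theorem 4.** *For identical oscillators and six-phase targets, deciding whether nonnegative stabilizing weights exist is equivalent to semidefinite feasibility under polynomial-time Turing reductions. This remains true on graphs of maximum degree three.*

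A general condition that can be checked in polynomial time would therefore decide semidefinite feasibility exactly in polynomial time, a long-standing problem [11].

## Application to optimal interventions

The heuristic of Ref. [1] minimizes the norm of the weights of the negative edges over the nonnegative solutions of (2). Its authors report success in all their numerical studies and do not claim a general guarantee. Detuning two oscillators in our example shows how far it can fall from a stable design.

**Corollary 5.** *In the network of Theorem 1, two oscillators can be given the frequencies $\pm\sqrt3/2$ so that the following holds. Equation (2) has a strictly positive solution with entries $O(n)$, and strictly positive stabilizing weights exist. Every nonnegative stabilizing vector gives the negative edge a weight above $1/(4\varepsilon)$. The heuristic gives that edge weight $1$, and the resulting Jacobian has a positive eigenvalue.*

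These statements concern the exact target. If the designer may miss every phase difference by $15^\circ$, an exponential range can still be unavoidable.

**Proposition 6.** *For every $k\ge1$, there is a network of $k+12$ identical oscillators and a target, with phases that are multiples of $\pi/6$, that admits positive stabilizing weights and has the following property. If nonnegative weights stabilize any configuration whose phase difference on each edge is within $\pi/12$ of the target value, then their range is at least $\frac12(2/\sqrt3)^{k-1}$.*

## Contribution and future directions

Feasibility of a functional pattern is a flow problem with sparse solutions. This work shows that stability on a prescribed graph behaves differently. It can require doubly exponential weights or quadratically many interconnections, and deciding it is as hard as semidefinite feasibility. Moreover, the existence of a linearly stable design does not imply the existence of a design with a usable basin, even with one negative correlation.

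Our lower bounds describe the worst case, and they rely on fixed frequencies. If all frequencies can be tuned and the positively correlated edges connect the graph, one can remove the negative edges and solve (2) for $\omega$. We do not know whether basins can remain exponentially small under a fixed phase tolerance, nor the order of $\log\log(1/r_k(n))$ when $k$ grows with $n$.

## Methods

### Standard facts

We use two known results.

**Finsler's lemma.** *If a quadratic form $Q_1$ is positive semidefinite and $Q_0$ is positive definite on the kernel of $Q_1$, then $Q_0+\kappa Q_1$ is positive definite for all large $\kappa$.*

We apply it to vectors modulo constants.

**Ball theorem** [15]. *Let a nonempty subset of $\mathbb R^N$ be defined by $M\ge2$ polynomial equations and weak inequalities of degree at most two, with integer coefficients of at most $\beta$ bits. Then it contains a point of norm at most $2^{(\beta+\log M)2^{O(N)}}$.*

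### Proof of Lemma 1

Sum (2) over a ring. Ring edges cancel, ties have sine zero, and all arcs have sine $\sqrt3/2$. The arc weights therefore form a flow $f$. For admissible $v$, let $\hat v$ equal $v_u$ on ring $u$. Arcs have cosine $\pm1/2$, so

$$\hat v^{\mathsf T}\mathcal L(\delta)\hat v=\tfrac12Q_f(v).\tag{5}$$

This proves the first claim.

Conversely, fix a flow. On each ring, (2) prescribes the differences between consecutive ring weights. These differences sum to zero by flow conservation. The ring weights are thus determined up to an additive constant, and we choose them positive.

Now add $\kappa>0$ to all ring weights and give each tie weight $\kappa$. This preserves (2) and yields $\mathcal L=\mathcal L_0+\kappa\mathcal L_1$. The matrix $\mathcal L_1$ is positive semidefinite, and its kernel consists of the vectors $\hat v$ with $v$ admissible. If $f$ is stable, (5) and Finsler's lemma give $\lambda>0$ for large $\kappa$. ∎

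### Proof of Theorem 1

*Size and planarity.* The blueprint has $4m+18$ arcs and $3m+15$ ties. Its subcubic realization has $12(7m+33)=84m+396$ oscillators.

Draw $P_0,\dots,P_{m+1}$ from left to right, each running from $s$ at the top to $t$ at the bottom. All copies of $a_j$ lie on $P_j$ and $P_{j+1}$, so $a_j$ and its ties fit in the face between these routes. Draw the ties from copies of $t$ downward along the right side of their route. On $P_j$ with $j\le m$, the copy of $t$ lies below the copy of $a_j$, so no crossing occurs. Draw the ties from the two copies of $s$ upward, to the left of $P_0$ and to the right of $P_{m+1}$. The terminals $c_i$ are leaves, and the negative arc runs in the outer face.

*The stable flows.* Collecting terms in (3) gives

$$\begin{aligned}Q_f={}&w_0z+\sum_{j=0}^{m-1}\Big[2(w_j+w_{j+1})y_j^2-2w_{j+1}dy_j\Big]\\&+2(w_m+3w_{m+1})y_m^2-4w_{m+1}dy_m+\tfrac12w_{m+1}d^2 .\end{aligned}$$

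The variables $d,y_0,\dots,y_m$ and the six deviations in $z$ are coordinates for admissible vectors modulo constants. Complete the square in each $y_j$. The flow is stable if and only if $w_0>0$, all denominators below are positive, and

$$\sum_{j=0}^{m-1}\frac{w_{j+1}^2}{w_j+w_{j+1}}+\frac{4w_{m+1}^2}{w_m+3w_{m+1}}<w_{m+1}.\tag{6}$$

To satisfy (6), take $w_{m+1}=1$ and $w_m=5$. Then choose $w_{m-1},\dots,w_0$ in turn, positive and so large that each term of the sum is below $1/(2m)$. Lemma 1 gives strictly positive stabilizing weights.

*Every stable flow is positive.* Inequality (6) forces $w_{m+1}>0$, and we rescale to $w_{m+1}=1$. Its last term then forces $w_m>1$. Keeping also the term $j=m-1$ gives

$$w_{m-1}>\frac{w_m^2(w_m+3)}{w_m-1}-w_m=\frac{w_m(w_m+1)^2}{w_m-1}\ge8w_m>8,$$

where we used $(w+1)^2-8(w-1)=(w-3)^2$. Each term of the sum is below $1$, so $w_j>w_{j+1}(w_{j+1}-1)$. By downward induction, $w_j>8$ for all $j<m$.

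*Parts (a) and (b).* Let $v$ be the admissible vector with $v_s=0$, $v_t=1$, $z=0$ and

$$y_j=\tfrac12\,2^{-2^{m-j}}.$$

Its entries lie in $[0,1]$. We have $y_m=1/4$, $y_{j-1}=2y_j^2$ and $y_0^2=\varepsilon/4$. By (3),

$$g_0=\frac\varepsilon2,\qquad g_j=-y_{j-1}(1-2y_{j-1})\le0\quad(1\le j\le m),\qquad g_{m+1}=-\frac18.\tag{7}$$

For stabilizing weights, it follows that

$$0<Q_f(v)\le\frac\varepsilon2w_0-\frac18w_{m+1}.\tag{8}$$

Thus $w_0/w_{m+1}>1/(4\varepsilon)$, which proves (a). The vector $\hat v$ has entries equal to $0$ and to $1$, so its projection on $\mathbf 1^\perp$ has squared norm at least $1/2$. Equations (5) and (8) give $\lambda(\delta)\le Q_f(v)\le\varepsilon w_0$, which proves (b).

*Part (c).* For $\omega=0$, equation (1) is the gradient flow of

$$U(\theta)=-\sum_{e=(i,j)}\delta_e\cos(\theta_j-\theta_i).$$

Put $\tau=2\varepsilon\le1/8$ and $\theta^0=\theta^*-\tau(\hat v-\tfrac12\mathbf 1)$, so that $\|\theta^0-\theta^*\|_\infty=\varepsilon$. Phase differences on rings and ties are the same at $\theta^0$ and $\theta^*$. An arc of sign $\sigma$ on which $v$ has increment $\Delta$ changes the energy, per unit weight, by

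$$\cos x-\cos(x-\tau\Delta)=\frac\sigma2(1-\cos\tau\Delta)-\frac{\sqrt3}2\sin\tau\Delta .$$

Split the weight of the negative arc among the routes. Then $U(\theta^0)-U(\theta^*)=\sum_jw_j(E_j-S_j)$, where

$$E_j=\frac12\Big[\sum_{P_j}(1-\cos\tau\Delta)-(1-\cos\tau)\Big],\qquad S_j=\frac{\sqrt3}2\Big[\sum_{P_j}\sin\tau\Delta-\sin\tau\Big].$$

The bounds $u^2/2-u^4/24\le1-\cos u\le u^2/2$ and (7) give

$$E_j\le\frac{\tau^2g_j}4+\frac{\tau^4}{48}\le\frac{\tau^3}{16}+\frac{\tau^3}{384}<\frac{\tau^3}{15}.$$

Each route has two increments $\alpha$ and $1-\alpha$ with $\alpha\in[1/2,3/4]$. Its other increments vanish or occur in opposite pairs. Therefore

$$\begin{aligned}S_j&=\frac{\sqrt3}2\big[\sin\tau\alpha+\sin\tau(1-\alpha)-\sin\tau\big]\\&=2\sqrt3\,\sin\frac{\tau\alpha}2\,\sin\frac{\tau(1-\alpha)}2\,\sin\frac\tau2\ \ge\ (0.99)^3\,\frac{3\sqrt3}{64}\,\tau^3>\frac{\tau^3}{13}.\end{aligned}$$

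Here we used $\alpha(1-\alpha)\ge3/16$ and $\sin u\ge0.99u$ on $[0,1/16]$.

All $w_j$ are positive, so $U(\theta^0)<U(\theta^*)$. The energy never increases along a trajectory, and it is the same at all configurations with the target functional pattern. The trajectory from $\theta^0$ therefore cannot approach any of them. ∎

### Proof of Corollary 5

Give $s$ demand $1$, and give the first interior node of $P_{m+1}$ demand $-1$. Flows are as before, except that the first arc of $P_{m+1}$ carries $w_{m+1}-1$. The ends of this arc are tied, so $Q_f$ is unchanged. Nonnegativity now forces $w_{m+1}\ge1$.

Taking all $w_j=2$ gives a positive flow whose total at each node is $O(n)$. The extension in Lemma 1 can then be chosen with positive weights $O(n)$. Doubling the solution of (6) found above gives a positive stable flow. By (8), every nonnegative stable flow has $\sum_jw_j\ge w_0>1/(4\varepsilon)$.

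The heuristic minimizes $\sum_jw_j$, so it returns $w_{m+1}=1$ and $w_0=\dots=w_m=0$. Then $Q_f(v)=-1/8$ by (7), and (5) shows that the Jacobian has a positive eigenvalue. ∎

### Proof of Theorem 3

*Part (a).* For $\delta\ge0$, write $\mathcal L=\mathcal L_+-CC^{\mathsf T}$. Here $\mathcal L_+$ collects the edges that are not negative, and $C$ has one column $\sqrt{-\delta_e\cos x_e}\,b_e$ for each negative edge.

If $\lambda(\delta)>0$, the edges with $\delta_e\cos x_e>0$ contain a spanning tree $T$. Whenever they contain a spanning tree, the equation $\mathcal L_+V=C$ is solvable, and every solution satisfies $C^{\mathsf T}V=C^{\mathsf T}\mathcal L_+^\dagger C$. A Schur complement then gives the effective resistance criterion [6, 7]:

$$\lambda(\delta)>0\iff I-C^{\mathsf T}V\succ0.\tag{9}$$

Start from a nonnegative stabilizing vector and a corresponding $V$. Freeze $V$, the weights on $T$, and the weights of the negative edges. Equations (2) and $\mathcal L_+(\delta)V=C$ are linear in the remaining weights. They consist of $k+1$ vector equations in $\mathbf 1^\perp$, so their rank is at most $(k+1)(n-1)$.

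By Carathéodory's theorem for cones, they have a nonnegative solution with at most this many nonzero entries. The new weights retain $T$, $C$ and $V$, so they are stabilizing by (9). Their support has size at most $(k+2)(n-1)+k<(k+2)n$.

*Part (b).* Let $h$ be the largest power of two with $2h-1\le k$, and let $N=\lfloor n/6\rfloor-21h$. Then $h\ge2$ and $k/4<h\le2k/3$. Since $n\ge126k\ge378$, we have $N\ge n/18-1\ge n/20$.

Take $2h-1$ terminals indexed by the nodes of a complete binary tree with $h$ leaves, and $N$ further terminals called feeders. Add three groups of arcs.

1. Join each feeder to each leaf by a positive arc. Give each feeder demand $-h$ and each leaf demand $N$.
2. For each leaf, add a negative arc from a new copy of that leaf to a new copy of the root. Choose the demands of its two ends so that it carries flow $N-1/h$.
3. For each inner tree node, add a route of positive arcs that spells the word of $P_0$ and consists entirely of copies. The inner node replaces $a_0$, its two children replace $s$ and $t$, and six new terminals replace the $c_i$. Close the route into a cycle with a negative arc.

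There are $2h-1$ negative arcs, fewer than $N+21h$ nodes, and no parallel links. Taking all $\ell_u=1$ gives at most $n$ oscillators.

By (3), each cycle in the third group contributes its flow times a positive semidefinite form of type $g_0$. Let $\mathcal K$ be the common kernel of these forms. On $\mathcal K$, the values at leaves and feeders are free and determine all others. Each inner node has the mean value of its children, so the root has the mean value of the leaves.

Normalize the root value to zero. Let $u\in\mathbb R^h$ and $\xi\in\mathbb R^N$ be the leaf and feeder values, so that $u\perp\mathbf 1$. The flow on the first group is an $N\times h$ matrix $F$ with row sums $h$ and column sums $N$. On $\mathcal K$,

$$\begin{aligned}Q_f&=\sum_{j,i}F_{ji}(\xi_j-u_i)^2-\Big(N-\frac1h\Big)\|u\|^2\\&=h\Big\|\xi-\frac{Fu}h\Big\|^2+\frac{\|u\|^2-\|Fu\|^2}h .\end{aligned}$$

If all entries of $F$ equal $1$, then $Fu=0$ and this form is positive definite. By Finsler's lemma, a large common flow on the cycles gives a positive stable flow.

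Suppose instead that some $F_{ji}=0$. Let $u$ be the $i$-th unit vector minus $\mathbf 1/h$, and let $\xi=Fu/h$. Then $\|u\|^2<1$ and $(Fu)_j=-1$, so $Q_f<0$. Every stable flow therefore uses all $Nh\ge kn/80$ arcs of the first group. Lemma 1 completes the proof. ∎

### Proof of Theorem 2

We begin with two estimates. First, the unweighted Laplacian $\mathcal L_T$ of a spanning tree is at least $n^{-2}$ on $\mathbf 1^\perp$. Indeed, a unit vector in $\mathbf 1^\perp$ has two entries that differ by at least $n^{-1/2}$. The Cauchy–Schwarz inequality along the path between them gives the claim.

Second, every stabilizing vector satisfies

$$r(\delta)\ge\frac{\lambda(\delta)}{3n^{3/2}\|\delta\|_\infty}.\tag{10}$$

To prove this, remove the conserved mean and write $\theta=\theta^*+u$ with $u\perp\mathbf 1$. Since $\|\sum_eb_eb_e^{\mathsf T}\|\le n$, the Hessian of $U$ at $\theta$ differs from $\mathcal L(\delta)$ by at most $\sqrt2\,n\|\delta\|_\infty\|u\|_2$ in norm. In the ball $\|u\|_2\le\lambda/(3n\|\delta\|_\infty)$, the Hessian is thus at least $\lambda/2$ on $\mathbf 1^\perp$. Hence $\frac{d}{dt}\|u\|_2^2\le-\lambda\|u\|_2^2$ in this ball, and (10) follows.

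*No negative edge.* Every $x_e$ equals $0$ or $\pi/3$. Take nonnegative stabilizing weights, whose support is necessarily connected. By (2), their restriction to the edges with $x_e=\pi/3$ is a circulation. Each such edge in the support therefore lies on a directed cycle of such edges.

Sum the indicator vectors of one cycle per edge, and give weight $1$ to the edges with $x_e=0$. The result satisfies (2), has connected support, and has nonzero weights in $[1,n^2]$. Thus $\lambda\ge1/(2n^2)$, and (10) gives $r\ge n^{-6}/6$.

*At most $k$ negative edges.* By Theorem 3(a), some nonnegative stabilizing vector has support $S$ with $|S|<(k+2)n$. Delete all other edges. Let $C$ have columns $\gamma_eb_e$, indexed by the negative edges in $S$. Consider the following system in the unknowns $\delta,\gamma,V,Z,\mu,K$, where $Z$ is square:

$$\begin{gathered}
0\le\mu\le1,\qquad\mu K=1,\qquad\delta_e\ge\mu\ \ (e\in S),\qquad\sum_{e\in S}\delta_e\sin(x_e)b_e=0,\\
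\gamma_e^2=-\delta_e\cos x_e\ \ (e\text{ negative}),\qquad\mathcal L_+(\delta)V=C,\qquad I-C^{\mathsf T}V=\mu I+ZZ^{\mathsf T}.
\end{gathered}$$

By (9), it has a solution with $\mu$ small. For fixed $k$, it has $O(n)$ unknowns and $O(n)$ constraints of degree at most two. After rescaling the equations, the coefficients are bounded integers. The ball theorem gives a solution with $\|\delta\|_\infty\le R$ and $\mu\ge1/R$, where $R=2^{2^{O_k(n)}}$.

The positively correlated edges in $S$ contain a spanning tree $T$, so $\mathcal L_+\succeq\frac\mu2\mathcal L_T$. The last two equations give $C^{\mathsf T}\mathcal L_+^\dagger C\preceq(1-\mu)I$, and hence $CC^{\mathsf T}\preceq(1-\mu)\mathcal L_+$. Therefore $\mathcal L\succeq\frac{\mu^2}2\mathcal L_T$ and $\lambda\ge1/(2n^2R^2)$. The range is at most $R^2$, and (10) bounds the basin radius.

This proves $\log\log(1/r_k(n))=O_k(n)$. Theorem 1 with $m=\lfloor(n-396)/84\rfloor$ gives the matching lower bound. ∎

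### Proof of Theorem 4

After dividing its equations by $\sqrt3/2$, system (4) is a semidefinite feasibility problem with rational data. This gives one reduction.

For the other, consider the system $Y\succeq0$, $\operatorname{tr}(M_jY)=\beta_j$, with integer data. We first make it homogeneous, using the standard bound on the size of a solution (compare Ref. [16]). Write $Y=ZZ^{\mathsf T}$ and apply the ball theorem. For a suitable $\ell$ polynomial in the input length, a feasible system has a solution with $\operatorname{tr}Y\le2^{2^\ell}$.

Let $X_0$ be a symmetric matrix whose diagonal blocks are a matrix $Y'$, one scalar, and

$$\begin{pmatrix}\eta&\eta_i\\ \eta_i&\eta_{i+1}\end{pmatrix},\qquad0\le i<\ell .$$

The repetitions among entries are homogeneous linear equations. Impose also

$$2\eta_0=\eta,\qquad\operatorname{tr}X_0=(2\ell+1)\eta,\qquad\operatorname{tr}(M_jY')=\beta_j\eta_\ell .$$

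A nonzero positive semidefinite solution has $\eta>0$. Since $\eta\,\eta_{i+1}\ge\eta_i^2$, it also has $\eta_\ell>0$, and $Y'/\eta_\ell$ solves the original system. Conversely, given a solution $Y$ with the above trace bound, take $X_0$ block diagonal with $\eta=1$, $\eta_i=2^{-2^i}$ and $Y'=\eta_\ell Y$. A nonnegative value of the scalar block then satisfies the trace equation.

Next, let $X$ have diagonal blocks $X_0,X_1,\dots$, with $X_{i+1}=2X_i$ and one block for each binary digit position of the coefficients. Binary expansion rewrites all equations as $\operatorname{tr}(H_jX)=0$, where the $H_j$ are symmetric integer matrices with entries bounded by an absolute constant. The new system has a nonzero positive semidefinite solution exactly when the old one does. By the theorem of alternatives [11, Proposition 1], it has none exactly when some linear combination of the $H_j$ is positive definite.

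Take one terminal for each row of $X$ and one more terminal $0$. Write $u_a=v_a-v_0$. For each nonzero $H\in\{\pm H_j\}$,

$$u^{\mathsf T}Hu=-\sum_{a<b}H_{ab}(v_a-v_b)^2+\sum_a\Big(\sum_bH_{ab}\Big)(v_a-v_0)^2 .$$

This is a sum of polynomially many terms $\pm(v_a-v_b)^2$. The word $0\,a\,b\,a\,0$ with arc signs $+,\pm,\pm,-$ contributes twice such a term. Concatenate these words into one directed cycle of copies, whose form is $2u^{\mathsf T}Hu$.

The cycles for different $H$ are disjoint, and a nonnegative flow takes an arbitrary nonnegative value on each. Both signs of each $H_j$ are present, so the forms $Q_f$ range over the whole span of the $H_j$. By Lemma 1, the subcubic realization admits nonnegative stabilizing weights if and only if the original system is infeasible. ∎

### Proof of Proposition 6

Take a ring of twelve oscillators whose phases advance by $\pi/6$. Add oscillators $o_1,\dots,o_k$, and let $o_{k+1}$ be an oscillator of the ring. Join $o_i$ to $o_{i+1}$ by an edge with phase difference $2\pi/3$. For each $i\le k$, add a spoke to $o_i$ from the ring oscillator that lags it by $\pi/6$.

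Let $q_i$ be the value of $\delta_e\sin x_e$ on the edge from $o_i$ to $o_{i+1}$, and put $q_0=0$. Equilibrium requires the value $q_i-q_{i-1}$ on the spoke to $o_i$. Choose $q_i=6^i$ for $i\ge1$. On vectors $u$ that vanish on the ring, the form of $\mathcal L$ is

$$\frac1{\sqrt3}\sum_{i=1}^k\Big[3(q_i-q_{i-1})u_i^2-q_i(u_i-u_{i+1})^2\Big]\ge\frac1{\sqrt3}\sum_{i=1}^k(q_i-5q_{i-1})u_i^2,$$

which is positive definite. As in Lemma 1, large positive ring weights complete a stabilizing vector.

Now let $\delta\ge0$ stabilize a configuration within the stated tolerance, and define $q_i$ from that configuration. Put $\varphi=\pi/12$. All sines are positive, the spokes have cotangent at most $\cot\varphi$, and the chain edges have cotangent at most $-\tan\varphi$. The diagonal entry of $\mathcal L$ at $o_i$ must be positive, so

$$(q_i-q_{i-1})\cot\varphi-(q_i+q_{i-1})\tan\varphi>0 .$$

This is equivalent to $q_i\cos2\varphi>q_{i-1}$. Hence $q_1>0$ and $q_k\ge(2/\sqrt3)^{k-1}q_1$. The sines on the chain lie in $[1/2,1]$, so the weights of its last and first edges have ratio at least $\frac12(2/\sqrt3)^{k-1}$. ∎
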